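# Replacing Noisy Quantum Processes by Their Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical shadow of a quantum process records only single uses on product states. Recent work [arXiv:2606.12035] proposes to obtain composite processes from such records without running them. We ask for the exchange rate: how many snapshots can replace $K$ uses of the process in an arbitrary coherent experiment, up to error $\delta$? For $n$-qubit shallow circuits of unknown invertible channels on a known bounded-degree graph, with any constant amount of depolarizing noise, we prove that the answer is $\Theta(K+\log(n/\delta))$. The same number suffices for short-time steps of noisy local Lindbladians. These processes can therefore be replaced using exponentially fewer data than are needed to learn them. Without noise, the answer is $\Theta(nK^2/\delta)$. Our method turns snapshots into unbiased estimators that are themselves quantum channels, and these compose without accumulating error. As consequences, global observables of long compositions can be predicted on arbitrary inputs, and coherent access saves at most a constant factor and an additive logarithm in any learning task on these noisy processes.

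*Introduction.*—Classical shadows allow many properties of a state to be estimated from one set of randomized measurements [2]. They extend to quantum processes [3,4], where they predict local observables on average over suitable inputs [5]. Process shadows can also be composed formally, but the composition has negative weights, and Kunjummen *et al.* raised the problem of controlling them [3]. Shadow engineering [1] aims to obtain transformed processes $f(\mathcal E_1,\dots,\mathcal E_k)$ from the shadows of their constituents. Its bounds, which we do not use, concern adjoints and twofold concatenations, with bounded-degree observables and averaged inputs.

Here we ask when a shadow can take the place of the process itself, for every input, observable and surrounding circuit. One route is to learn the process. For shallow unitary circuits, $O(n^2\log n/\epsilon^2)$ snapshots give diamond error $\epsilon$ [6], so $O(n^2K^2\log n)$ snapshots cover $K$ uses. Learning algorithms also exist for noisy circuits [7] and local Lindbladians [8]. However, learning requires $\Omega(n)$ snapshots even for product channels. Related work treats the storage and retrieval of unstructured operations [9], and sample amplification shows that classical samples can be produced without learning their distribution [10]. Closest in spirit is Ref. [11], which excludes superpolynomial advantages of quantum memory for noisy shallow *state* sources in one dimension.

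We show that for noisy local *processes*, in any dimension, a constant number of snapshots pays for each coherent use after a logarithmic initial cost. Both terms are optimal. We also determine the cost without noise, and show that the invertibility assumption cannot be dropped.

*Background and notation.*—A snapshot of an $n$-qubit channel $\mathcal E$ is a pair $(\psi,\varphi)$. The input $\psi$ is a uniformly random product of single-qubit stabilizer states, and $\varphi$ is the outcome of a random Pauli measurement of $\mathcal E(\psi)$. The pair has probability $18^{-n}\operatorname{Tr}[\varphi\,\mathcal E(\psi)]$.

Maps are Hermiticity preserving, and their norms are diamond norms. The reduction of a map $\mathcal X$ to a set $A$ of qubits is
$$\mathcal X_A(\rho)=\operatorname{Tr}_{A^c}\mathcal X\big(\rho\otimes I/2^{|A^c|}\big).$$
With $\mathcal M^{-1}(\bigotimes_i\psi_i)=\bigotimes_i(3\psi_i-I)$, the random map
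$$\rho\mapsto 2^{|A|}\operatorname{Tr}[\rho\,\mathcal M^{-1}(\psi_A)]\,\mathcal M^{-1}(\varphi_A)\tag{1}$$
has mean $\mathcal E_A$ [2–4]. It is bounded when $|A|=O(1)$, but it is not a channel.

A *$K$-call experiment* is a quantum algorithm with arbitrary ancillas and intermediate operations that calls a channel $K$ times and ends with a measurement. Its outcome probabilities are linear in each call.

A *replacement scheme* for a class $\mathfrak F$ is a randomized classical algorithm that maps $N$ snapshots to descriptions of channels $\hat{\mathcal E}_1,\dots,\hat{\mathcal E}_K$. It has error $\delta$ if, for every $\mathcal E\in\mathfrak F$ and every $K$-call experiment, answering call $k$ with $\hat{\mathcal E}_k$ changes the outcome distribution by at most $\delta$ in total variation. The distribution includes the randomness of the snapshots. Let $N^*(\mathfrak F)$ be the least such $N$.

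Fix a known graph $G$ on the qubits, of maximum degree $\Delta$. Let $\mathcal N_s$ multiply the Bloch vector of each qubit by $e^{-s}$, so that $\mathcal N_s\mathcal N_{s'}=\mathcal N_{s+s'}$ for all real $s,s'$. We consider three classes.

- **Noisy circuits $\mathfrak C$.** Here $\mathcal E=\mathcal N_\gamma\mathcal C$ with $\gamma>0$. The circuit $\mathcal C$ has depth $\ell$ and consists of unknown channels $g$ on vertices and edges of $G$. Each is invertible as a linear map, with $\|g^{-1}\|\le\kappa$ for a fixed $\kappa>1$.
- **Noisy dynamics $\mathfrak L$.** Here $\mathcal E=e^{t\mathcal L}$ with $\mathcal L=\sum_e[\mathcal L_e+\gamma(\mathcal D_e-\mathrm{id})]$ and $0<\gamma\le1$. The sum runs over vertices and edges. Each $\mathcal L_e$ is an unknown Lindbladian on $e$ of norm at most 1, and $\mathcal D_e$ completely depolarizes $e$.
- **Unitary circuits $\mathfrak U$.** These have depth $\ell\ge1$ on $G$ and no noise.

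The gates and Lindbladians may contain further unknown noise, including nonunital noise. Thus $\gamma$ is only a lower bound on the noise. Constants may depend on $\Delta,\ell,\kappa,\gamma,t$, but never on $n,K,\delta$.

*Shadow replacement framework.*—For noisy circuits the scheme has three steps: (1) fitting a coarse model, (2) factoring the remaining error into local noisy gates, and (3) sampling those gates without bias.

Step (1) uses $O(\log(n/\delta))$ snapshots to find a circuit $\tilde{\mathcal C}$ whose local reductions match those of $\mathcal C$ to a small constant accuracy. Globally, the two circuits may be almost perfectly distinguishable.

In step (2), let $\mathcal F=\mathcal C\tilde{\mathcal C}^{-1}$, and let $\mathcal S_i$ swap qubit $i$ with an ancilla $i'$. The maps $\mathcal W_i=\mathcal F\mathcal S_i\mathcal F^{-1}$ are local and commute. With $\mathcal S=\prod_i\mathcal S_i$,
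$$\Big(\prod_i\mathcal W_i\Big)\mathcal S=\mathcal F\otimes\mathcal F^{-1}.\tag{2}$$
For unitaries this is the identity of Refs. [12,6]. Our $\mathcal W_i$ need not be physical, and we repair this using the noise. Arrange them in $m=O(1)$ layers $\mathcal W^{(c)}$ of disjoint maps. Then
$$\mathcal N_\gamma\mathcal W^{(m)}\cdots\mathcal W^{(1)}=\mathcal G^{(m)}\cdots\mathcal G^{(1)},\qquad \mathcal G^{(c)}=\mathcal N_{c\gamma/m}\,\mathcal W^{(c)}\,\mathcal N_{-(c-1)\gamma/m}.\tag{3}$$
Every gate on the right lies in the interior of the set of channels.

Step (3) draws each gate as a random channel with exactly the right mean. Interior channels are mixtures of fixed channels, a fact used to prove precision limits in metrology [13]. Here the mixing weights are unknown, and a Bernoulli factory [14] samples from them using $O(1)$ snapshots on average. Distant gates use the same snapshots in parallel. Since the sampled gates are independent, the whole sampled circuit is unbiased.

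In continuous time, distant parts of a snapshot are never exactly independent. We cancel their correlations with a recursive sampler that still has constant cost per gate.

*Replacement performance.*—Throughout, $0<\delta\le1/4$. Lower bounds are understood for $K+\log(n/\delta)$ above a constant. All proofs are in the Supplemental Material (SM).

**Theorem 1 (Replacing noisy circuits).** *On every graph of bounded degree,*
$$N^*(\mathfrak C)=\Theta\big(K+\log(n/\delta)\big).$$
*The outputs are constant-depth circuits of local channels on $2n$ qubits. Except with probability $\delta$, they coincide with channels that, conditioned on step (1), are independent and have mean exactly $\mathcal E$.*

In contrast, learning a member of $\mathfrak C$ to a small constant diamond distance requires $\Omega(n)$ snapshots.

**Theorem 2 (Replacing noisy dynamics).** *There is $t_0(\Delta)>0$ such that, for every fixed $0<t\le t_0$,*
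$$N^*(\mathfrak L)=O\big(K+\log(n/\delta)\big).$$
*The outputs have the independence and mean properties of Theorem 1. The bound is optimal already for the graph with no edges.*

The next two results show the role of the assumptions.

**Theorem 3 (Replacing unitary circuits).** *On every graph of bounded degree,*
$$N^*(\mathfrak U)=\Theta(nK^2/\delta).$$

**Theorem 4 (Noninvertible gates).** *If reset gates are allowed in $\mathfrak C$, replacing even one call can require $2^{\Omega(\sqrt n)}$ snapshots. This occurs for $\Delta=3$, $\ell=5$ and every $0<\gamma\le1/100$.*

*Applications.*—First, consider $M$ experiments chosen independently of the data, each with at most $k$ calls and an outcome in $[-1,1]$. Generate $O(\epsilon^{-2}\log(M/\delta))$ groups of $k$ replacement channels, evaluate every experiment on every group, and average. Each value is bounded because the channels are physical. By Hoeffding's inequality,
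$$N=O\big(k\,\epsilon^{-2}\log(M/\delta)+\log(n/\delta)\big)\tag{4}$$
snapshots predict all $M$ expectation values within $\epsilon$, with probability $1-\delta$. This includes $\operatorname{Tr}[O\mathcal E^k(\rho)]$ for any entangled $\rho$ and any $O$ with $\|O\|\le1$, whatever its support. The data needed to extrapolate noisy dynamics thus grow only linearly with time.

Second, experiments involving several processes are handled by replacing each one separately. Adjoints are covered whenever $\mathcal E^\dagger$ also belongs to the class, because exchanging $\psi$ and $\varphi$ turns snapshots of $\mathcal E$ into snapshots of $\mathcal E^\dagger$ [1].

Finally, a learning algorithm is itself an experiment. Anything that $K$ adaptive, entangled calls can learn about a process in $\mathfrak C$ or $\mathfrak L$ can be learned from $O(K+\log n)$ snapshots, with an arbitrarily small constant loss in success probability.

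*Conclusion.*—For noisy local processes, product-state snapshots can be exchanged for coherent uses at a constant rate. For unitary circuits, the cost per use grows with both system size and the number of uses.

These are results on sample complexity, and they assume ideal preparation and measurement. The constants grow rapidly with the light-cone volume and with $1/\gamma$. Step (1) may need an exhaustive search for circuits, although it can be skipped if the gates are already calibrated to a sufficiently small constant error. Evaluating the output requires a reliable quantum computer or a possibly expensive classical simulation. Unknown interaction graphs, and continuous dynamics with only single-qubit noise, remain open.

## References

[1] T.-C. Tian, D.-T. Jiang, W.-M. Zhu, W.-Y. Liao, H.-W. Li, and H.-L. Huang, arXiv:2606.12035.

[2] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

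[3] J. Kunjummen, M. C. Tran, D. Carney, and J. M. Taylor, Phys. Rev. A **107**, 042403 (2023).

[4] R. Levy, D. Luo, and B. K. Clark, Phys. Rev. Res. **6**, 013029 (2024).

[5] H.-Y. Huang, S. Chen, and J. Preskill, PRX Quantum **4**, 040337 (2023).

[6] H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, and J. R. McClean, arXiv:2401.10095.

[7] Z. Liu and D. S. Wild, arXiv:2603.07037; C. Li *et al.*, arXiv:2603.01521.

[8] I. Arad, Z. Chen, N. Guo, P. Rebentrost, and Z. Yu, arXiv:2606.20535; J. Song, Y. Zhang, X. Yuan, and Y. Wu, arXiv:2607.25795.

[9] A. Bisio *et al.*, Phys. Rev. A **81**, 032324 (2010); S. Yoshida, J. Miyazaki, and M. Murao, arXiv:2507.10784.

[10] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, Proc. ICML (2020).

[11] *Absence and Presence of Noise-Robust Quantum Learning Advantage*, arXiv:2612.11662.

[12] P. Arrighi, V. Nesme, and R. Werner, J. Comput. Syst. Sci. **77**, 372 (2011).

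[13] K. Matsumoto, arXiv:1006.0300; R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă, Nat. Commun. **3**, 1063 (2012).

[14] Ş. Nacu and Y. Peres, Ann. Appl. Probab. **15**, 93 (2005).

[15] J. Haah, R. Kothari, and E. Tang, Nat. Phys. **20**, 1027 (2024).

[16] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[17] E. Campbell, Phys. Rev. A **95**, 042306 (2017); M. B. Hastings, Quantum Inf. Comput. **17**, 488 (2017).

[18] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, J. Math. Phys. **43**, 4452 (2002).

---

# Supplemental Material

## I. Shadow replacement framework

This section proves the upper bound of Theorem 1, following the three steps of the main text.

Let $B_i$ and $A_i$ be the balls of radii $2\ell$ and $3\ell$ around qubit $i$. Color the qubits with $m=O(1)$ colors so that qubits of the same color are more than $8\ell$ apart.

**Lemma 1 (Light cones).**

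(a) *Let $\mathcal X$ be a depth-$\ell$ circuit of trace-preserving maps on $G$, and let $A$ contain the $\ell$-neighborhood of $B$. Then $(\mathcal X\mathcal Y)_B=(\mathcal X_A\mathcal Y_A)_B$ for every map $\mathcal Y$.*

(b) *For $\mathcal E\in\mathfrak C\cup\mathfrak U$, the restrictions of a snapshot to the sets $A_i$ of one color are independent.*

*Proof.* Tracing out $B^c$ removes all gates outside the backward light cone of $B$. Hence $\operatorname{Tr}_{B^c}\mathcal X(Y)$ depends only on $\operatorname{Tr}_{A^c}Y$, which gives (a). For (b), the backward light cones of the $A_i$ lie in disjoint balls of radius $4\ell$. They share no gate, and their inputs are independent. ∎

### A. Fitting the coarse model

We have $\mathcal C_{A_i}=\mathcal N_{-\gamma}\mathcal E_{A_i}$. Fix a constant $\eta_1$, to be chosen below. By Eq. (1) and Hoeffding's inequality, $O(\log(n/\delta))$ snapshots estimate every $\mathcal C_{A_i}$ within $\eta_1$, except with probability $\delta/2$.

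Choose an admissible circuit $\tilde{\mathcal C}$ whose reductions are within $\eta_1$ of these estimates. One exists, namely $\mathcal C$. Then $\|\tilde{\mathcal C}_{A_i}-\mathcal C_{A_i}\|\le2\eta_1$ for all $i$. We condition on this step from now on.

Put $\mathcal F=\mathcal C\tilde{\mathcal C}^{-1}$ and $X_i=\mathrm{id}-\mathcal F_{B_i}$. Applying Lemma 1(a) to both $\tilde{\mathcal C}\tilde{\mathcal C}^{-1}$ and $\mathcal C\tilde{\mathcal C}^{-1}$ gives
$$X_i=\Big((\tilde{\mathcal C}_{A_i}-\mathcal N_{-\gamma}\mathcal E_{A_i})\,(\tilde{\mathcal C}^{-1})_{A_i}\Big)_{B_i}.\tag{S1}$$
Inverse gates preserve trace, so only $O(1)$ of them enter $(\tilde{\mathcal C}^{-1})_{A_i}$. Each has norm at most $\kappa$. Therefore $\|X_i\|=O(\eta_1)$.

The map $X_i$ is *trace annihilating*, meaning that all its outputs are traceless. By Eq. (S1), it is a known affine function of $\mathcal E_{A_i}$ with bounded coefficients.

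### B. Factoring the remaining error

**Lemma 2 (Local factorization).** *The map $\mathcal W_i=\mathcal F\mathcal S_i\mathcal F^{-1}$ acts only on $B_i\cup\{i'\}$. If $\|X_i\|<1$, then*
$$\mathcal W_i=(\mathrm{id}-X_i)\,\mathcal S_i\sum_{j\ge0}X_i^j.\tag{S2}$$
*With $\mathcal N_\gamma$ acting on both registers,*
$$\mathcal E(\rho)=\operatorname{Tr}_{\rm anc}\Big[\mathcal N_\gamma\Big(\prod_i\mathcal W_i\Big)\mathcal S\big(\tilde{\mathcal C}(\rho)\otimes|0^n\rangle\langle0^n|\big)\Big].\tag{S3}$$

*Proof.* The map $\mathcal F$ is a depth-$2\ell$ circuit of invertible gates. When we conjugate $\mathcal S_i$ layer by layer, gates outside the current support cancel. This proves the first claim.

Reducing $\mathcal W_i\mathcal F=\mathcal F\mathcal S_i$ to $B_i\cup\{i'\}$ then gives $\mathcal W_i\mathcal F_{B_i}=\mathcal F_{B_i}\mathcal S_i$. Equation (S2) follows from the Neumann series.

Finally, $(\prod_i\mathcal W_i)\mathcal S=\mathcal F(\mathcal S\mathcal F^{-1}\mathcal S)$, which is Eq. (2). Since $\mathcal F^{-1}$ preserves trace, Eq. (S3) follows. ∎

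Let $\mathcal W^{(c)}$ be the product of the $\mathcal W_i$ of color $c$. Equation (3) holds by telescoping. The layer $\mathcal G^{(c)}$ is the tensor product of the local gates
$$\mathcal G_i=\mathcal N_{c\gamma/m}\,\mathcal W_i\,\mathcal N_{-(c-1)\gamma/m}\quad\text{on }B_i\cup\{i'\}\tag{S4}$$
with $\mathcal N_{\gamma/m}$ on all other qubits.

**Lemma 3 (Positivity).** *There is a constant $\eta_0>0$ such that replacing $\mathcal W_i$ in Eq. (S4) by any trace-preserving map within $\eta_0$ of $\mathcal S_i$ gives a channel.*

*Proof.* Swaps commute with $\mathcal N_s$, so substituting $\mathcal S_i$ gives $\mathcal N_{\gamma/m}\mathcal S_i$. This channel acts on $O(1)$ qubits and has a positive definite Choi matrix. Positive definiteness survives a sufficiently small constant perturbation. ∎

### C. Sampling the gates

We use the following result of Nacu and Peres [14, Theorem 2 and the remark after Definition 1]. Let $f:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. From independent tosses of a coin with unknown heads probability $p\in I$, one can produce a toss with heads probability exactly $f(p)$. The number of tosses used has an exponential tail, uniformly in $p\in I$.

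**Lemma 4 (Range reduction).** *Let $0<\eta\le b/2$. Suppose that successive random variables in $[-b,b]$ each have conditional mean $x$ given the past, where $|x|\le\eta$. There is a procedure that reads $\tau$ of them and returns $\pm2\eta$ with mean exactly $x$. Moreover, $\Pr[\tau>j]\le Ce^{-j/C}$ with $C=C(b,\eta)$.*

*Proof.* Round each variable randomly to $\pm b$, preserving its mean. The results are independent tosses with $p=(1+x/b)/2$. Apply the quoted result to the affine function $f(p)=1/2+x/(4\eta)\in[1/4,3/4]$. ∎

*Proof of the upper bound in Theorem 1.* Expand $X_i$ in a fixed basis of trace-annihilating maps on $B_i$. By Eqs. (1) and (S1), one snapshot restricted to $A_i$ gives a bounded unbiased estimate of any coordinate.

Apply Lemma 4 to each coordinate, using fresh snapshots. If $\eta_1$ is small enough, this yields a trace-annihilating random map $Y$ with
$$\mathbb EY=X_i,\qquad\|Y\|\le\eta_2:=\min(1/2,\eta_0/4).$$
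Draw $J\ge1$ with $\Pr[J=j]=2^{-j}$, generate independent copies $Y_0,\dots,Y_J$, and set
$$\hat{\mathcal W}_i=(\mathrm{id}-Y_0)\,\mathcal S_i\,(\mathrm{id}+2^JY_1\cdots Y_J).$$
This map preserves trace, and it has mean $\mathcal W_i$ by Eq. (S2). Since $(2\eta_2)^J\le2\eta_2$, it lies within $4\eta_2\le\eta_0$ of $\mathcal S_i$. By Lemma 3, inserting it in Eq. (S4) gives a channel $\hat{\mathcal G}_i$ with mean $\mathcal G_i$.

Suppose first that each color has its own infinite stream of snapshots. Qubit $i$ reads that stream from the beginning, restricted to $A_i$, and produces $K$ samples of $\hat{\mathcal G}_i$. By Lemma 1(b), all $nK$ samples are independent. Inserting them in Eqs. (3) and (S3) gives $K$ independent channels with mean $\mathcal E$. By linearity in each call, these reproduce every experiment exactly.

The number $T$ of snapshots used for one gate is a geometric sum of independent variables with exponential tails. Hence $\mathbb Ee^{\theta T}\le e$ for some constant $\theta>0$. By Markov's inequality, a given qubit reads more than
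$$\theta^{-1}\big(K+\log(2n/\delta)\big)$$
snapshots with probability at most $\delta/(2n)$. Cut each stream at this length, and output identity channels if a stream runs out or step (1) finds no circuit. Including step (1), the total failure probability is at most $\delta$. ∎

## II. Replacement in continuous time

This section proves the upper bound of Theorem 2. As in Hamiltonian learning [15], we start from a short-time cluster expansion. We need it for conditional means, and we use it to sample the parameters without bias. Until Sec. II C, constants depend only on $\Delta$.

### A. Conditional means of local statistics

For a vertex or edge $e$, let $V_e$ be the space of trace-annihilating maps on $e$ whose reductions to proper subsets vanish. Define
$$\mathcal X^{[e]}=\sum_{f\subseteq e}(-1)^{|e\setminus f|}\,\mathcal X_f\otimes\mathrm{id}_{e\setminus f}.$$
A trace-annihilating map on $e$ is the sum of its components $\mathcal X^{[f]}\in V_f$ over nonempty $f\subseteq e$. The operation $\mathcal X\mapsto\mathcal X^{[e]}$ fixes $V_e$, and it annihilates both $\mathrm{id}$ and $V_{e'}$ for $e'\ne e$.

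Choose bases $\mathcal B_a$ of these spaces and write
$$t\mathcal L=\sum_ax_a\mathcal B_a,\qquad|x_a|=O(t).$$
Taking coordinates of $\mathcal X^{[e]}$ gives linear functionals $\phi_a$ with $\phi_a(\mathcal B_b)=\delta_{ab}$ and $\phi_a(\mathrm{id})=0$. Each depends only on the reduction to the support of $\mathcal B_a$.

Scale the basis so that $\phi_a$, evaluated on Eq. (1), lies in $[-1,1]$. Rounding this value randomly gives a sign $z_a$ with mean $\mu_a=\phi_a(\mathcal E)$.

Call two indices adjacent if their supports meet or are joined by an edge of $G$. This defines a graph of degree at most $D=O(1)$, with distance $d$. For a multiset $W$ of indices, write $x^W=\prod_{b\in W}x_b$.

**Lemma 5 (Conditional expansion).** *There is a constant $C_1$ with the following property. Let $R\ge2$, and let $a$ and the indices in a set $S$ have pairwise distances greater than $R$. If $\max_b|x_b|<1/C_1$, then*
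$$\mu_a=x_a+\sum_{|W|\ge2}u_Wx^W,\qquad\mathbb E[z_a\mid z_S]=\mu_a+\sum_{|W|\ge R}v_Wx^W.\tag{S5}$$
*The coefficients $u_W$ are determined by $a$, and the $v_W$ by $a,S,z_S$. They vanish unless $W\cup\{a\}$ is connected, and $\sum_{|W|=k}(|u_W|+|v_W|)\le C_1^k$.*

*Proof.* Let $Z_S=2^{|S|}\Pr[z_S]$. This is a linear functional $\Psi$ of $\mathcal E$. It is a tensor product over the supports of the indices in $S$ and over the remaining qubits. Each factor equals 1 on the identity map, because $\phi_b(\mathrm{id})=0$. If $\mathcal X$ acts on $j$ qubits, then $|\Psi(\mathcal X)|\le2^j\|\mathcal X\|$.

Allow complex $x$ with $|x_b|\le r\le1$. For a set $\Gamma$ of indices, let $E_\Gamma$ collect the Taylor terms of $\exp(\sum_bx_b\mathcal B_b)$ in which exactly the indices of $\Gamma$ occur. Then
$$\|E_\Gamma\|\le\prod_{b\in\Gamma}\big(e^{r\|\mathcal B_b\|}-1\big).$$
Both $E_\Gamma$ and $\Psi(E_\Gamma)$ factor over connected components. Thus $Z_S$ is a polymer partition function. Its polymers are connected sets, two polymers are incompatible when their union is connected, and the weights satisfy $|\Psi(E_\Gamma)|\le(Cr)^{|\Gamma|}$.

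The Kotecký–Preiss theorem [16] applies if, for every polymer $\Gamma$,
$$\sum_{\Gamma'\text{ incompatible with }\Gamma}|\Psi(E_{\Gamma'})|\,e^{|\Gamma'|}\le|\Gamma|.$$
It states that $Z_S\ne0$, that the cluster expansion of $\log Z_S$ converges absolutely, and that clusters incompatible with $\Gamma$ contribute at most $|\Gamma|$ in absolute value. An index lies in at most $(eD)^k$ connected sets of size $k$, so the condition holds for a small constant $r$.

If only the variables in $W$ are nonzero, it follows that $|\log Z_S|\le|W|$. Cauchy's estimate bounds the coefficient of $x^W$ in $\log Z_S$ by $|W|r^{-|W|}$. By factorization, this coefficient vanishes for disconnected $W$. It depends only on those indices in $S$ whose supports meet the support of $W$.

Now take $z_a=+1$, so that
$$Z_{S\cup\{a\}}/Z_S=1+\mathbb E[z_a\mid z_S].$$
The logarithm of this ratio contains only connected $W$ whose support meets that of $a$. Its degree-$k$ coefficients therefore have absolute sum at most $C^k$. For $k<R$, no such $W$ reaches $S$, so these coefficients equal those for $S=\emptyset$.

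Exponentiation preserves the agreement below degree $R$, the connectedness of $W\cup\{a\}$, and the coefficient bound with a larger constant. For $S=\emptyset$ the ratio is $1+\mu_a$, whose terms of degree at most one are $1+x_a$. ∎

### B. An unbiased recursive sampler

Put $q=2eDC_1\beta$, and fix $\beta\in(0,1)$ so small that $q\le1/2$ and $4q^2/\beta\le1/4$. Choose $t_0$ so that $|x_a|,|\mu_a|\le\beta/4$.

For a constant $R$ chosen below, color the indices so that indices of the same color are more than $R$ apart. Each color has a stream of snapshots, and each index has its own pointer into that stream. Define three mutually recursive procedures.

- **Series$(c,h)$.** Select $W$ with probability $|c_W|\beta^{|W|}/h$, and return 0 if none is selected. Otherwise return $h\operatorname{sgn}(c_W)\prod_{b\in W}(\mathrm{Sample}(b)/\beta)$, making the calls successively.
- **Coin$(a)$.** Read $z_a$ from the snapshot at the pointer of $a$, and advance the pointer. Let $z_S$ be the signs previously read from that snapshot, and let $v$ be the corresponding coefficients in Eq. (S5). Compute $y=\mathrm{Series}(v,1)$ and return a sign with mean $(z_a-y)/2$.
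- **Sample$(a)$.** Apply Lemma 4, with $\eta=\beta/4$, to successive values of $2\,\mathrm{Coin}(a)$. Return its output minus $\mathrm{Series}(u,\beta/2)$.

The selection probabilities sum to at most 1 by the choice of $\beta$.

**Lemma 6 (Mean and cost of the sampler).** *There are constants $R$ and $\theta>0$ such that the following holds conditionally on any history. The call $\mathrm{Sample}(a)$ terminates almost surely and returns a value in $[-\beta,\beta]$ with mean $x_a$. The number $L_b$ of advances it makes to the pointer of $b$ satisfies*
$$\mathbb Ee^{\theta L_b}\le e^{w_a},\qquad w_a=(2D)^{-d(a,b)}.\tag{S6}$$

*Proof.* For the analysis, let $\mathrm{Sample}_0(a)$ return $x_a$ without reading anything. Let $\mathrm{Sample}_{j+1}$ direct its recursive calls to $\mathrm{Sample}_j$. We first prove the claims for these procedures by induction on $j$.

*Mean.* By successive conditioning, Series has mean $\sum_Wc_Wx^W$ and range $[-h,h]$. Snapshots are independent, and the next sign to be read is determined by the history. The conditional mean of $z_a$ is therefore $\mathbb E[z_a\mid z_S]$. By Eq. (S5), Coin has conditional mean $\mu_a/2$, whatever the history. Lemma 4 returns $\pm\beta/2$ with mean $\mu_a$, and the final subtraction gives mean $x_a$.

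*Cost.* If $|W|=k$, each index in $W$ is within distance $k$ of $a$. Its weight is at most $y=\min\{1,(2D)^kw_a\}$. By induction and convexity, the $k$ calls contribute an exponential moment of at most
$$e^{ky}\le1+ye^k\le1+(2eD)^kw_a.$$
Summing over $W$, the exponential moment is at most $1+w_a/4$ for $\mathrm{Series}(u,\beta/2)$ and at most $1+2q^Rw_a$ for $\mathrm{Series}(v,1)$.

For Coin it is therefore at most $1+\varepsilon w_a$, where $\varepsilon=e^\theta(1+2q^R)-1$. Each outcome $o$ of Coin has a fixed probability $p_o\ge1/4$. Hence
$$\mathbb E[e^{\theta L_b}\mathbf 1_o]\le p_o+\varepsilon w_a\le p_o\,e^{4\varepsilon w_a}.$$
Multiply this bound along each outcome sequence on which Lemma 4 stops, and sum over the sequences. By Jensen's inequality, that stage contributes at most
$$\mathbb Ee^{4\varepsilon w_a\tau}\le\big(\mathbb Ee^{4\varepsilon\tau}\big)^{w_a}\le e^{w_a/2}.$$
The last step holds for large $R$ and small $\theta$, because the tail bound on $\tau$ depends only on $\beta$. Together with the factor $1+w_a/4$, this proves Eq. (S6).

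*Termination.* The expected number of direct recursive calls is at most $1/4+2q^R\,\mathbb E\tau$, which is at most $1/2$ for large $R$. Thus $\mathrm{Sample}_j$ reaches $\mathrm{Sample}_0$ with probability at most $2^{-j}$. Otherwise it agrees with the actual procedure. Letting $j\to\infty$ proves termination. The mean passes to the limit by boundedness, and Eq. (S6) by Fatou's lemma. ∎

### C. Constructing the replacement

*Proof of the upper bound in Theorem 2.* Fix a small constant $\eta$. By Azuma's inequality, $O(\log(n/\delta))$ calls to each $\mathrm{Sample}(a)$ estimate all $x_a$ within $\eta/2$, except with probability $\delta/3$.

Choose admissible terms $\tilde{\mathcal L}_e$ whose coordinates $\tilde x_a$ are within $\eta/2$ of the estimates. This is a convex feasibility problem, and it serves as step (1). Then $|x_a-\tilde x_a|\le\eta$, and
$$\mathcal L=\sum_e\tilde{\mathcal L}_e+\gamma\sum_e(\mathcal G_e-\mathrm{id}),\qquad\mathcal G_e=\mathcal D_e+\frac1{\gamma t}\sum_{a:\,\mathcal B_a\in V_e}(x_a-\tilde x_a)\mathcal B_a.$$

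Applying Lemma 4 to $\mathrm{Sample}(a)-\tilde x_a$ gives values $\pm2\eta$ with mean $x_a-\tilde x_a$. Their conditional laws do not depend on the history, so they are all independent. Substitute them into $\mathcal G_e$ to obtain independent unbiased samples $\hat{\mathcal G}_e$. These are channels for small $\eta$, because $\mathcal D_e$ has a positive definite Choi matrix.

Evolve under $\sum_e\tilde{\mathcal L}_e$ for time $Kt$. At the events of an independent rate-$\gamma$ Poisson process on each $e$, apply a fresh $\hat{\mathcal G}_e$. By the Dyson series, the mean evolution has generator $\mathcal L$. The $K$ intervals of length $t$ give independent channels with mean $\mathcal E$.

There are $O(n)$ indices. By the tails of the Poisson distribution and of Lemma 4, some $K'=O(K+\log(n/\delta))$ top-level calls per index suffice, except with probability $\delta/3$. Stop if this limit is exceeded.

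Since $\sum_aw_a\le\sum_jD^j(2D)^{-j}=2$, successive use of Eq. (S6) bounds the total number $L$ of advances of any pointer by $\mathbb Ee^{\theta L}\le e^{2K'}$. Streams of length $O(K+\log(n/\delta))$ therefore suffice, except with a further probability $\delta/3$. There are $O(1)$ streams. ∎

## III. Optimality

This section proves the lower bounds in Theorems 1 and 2. Both $\mathfrak C$, and $\mathfrak L$ on the graph with no edges, contain all products of single-qubit channels sufficiently close to a fixed depolarizing channel. To see this, give the unknown gates or Lindbladians a little extra depolarizing noise, which places them in the interior of their allowed sets. Let $\alpha\in(0,1)$ be the resulting Bloch contraction.

Put $\mathbf u=(1,1,1)^T$, and let $\Lambda_s$ be the unital trace-preserving map with Bloch matrix
$$\mathsf M_s=(1-s)\alpha I+s\,\mathbf u\,\mathbf e_z^T.$$
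It is an allowed channel for $0\le s\le s_0$, with $s_0\in(0,1)$ constant. A snapshot with input and output Bloch vectors $\mathbf a,\mathbf b$ has probability $(1+\mathbf b^T\mathsf M_s\mathbf a)/36$. These numbers remain nonnegative at $s=1$, although $\Lambda_1$ is unphysical.

The test we use prepares $|0\rangle$, applies the channel, and measures along $\mathbf u/\sqrt3$. Its outcome $y=\pm1$ has mean
$$g(s)=\frac{(1-s)\alpha+3s}{\sqrt3},\qquad g'\ge1,\qquad g(1)=\sqrt3.$$

### A. Dependence on the number of calls

Compare $s=0$ with $s=20/\sqrt K$ on one qubit, keeping the others fixed. By Chebyshev's inequality, $K$ tests distinguish these cases with error at most $0.01$ each. If a replacement scheme exists, the two snapshot distributions must therefore have total variation distance at least $0.98-2\delta\ge0.48$. Their relative entropy is $O(N/K)$, so Pinsker's inequality gives $N=\Omega(K)$.

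### B. Dependence on system size and error

Assume $N\ge1$. The probability $P_s(H)$ of a qubit's full record $H$ is a polynomial in $s$ of degree at most $N$. Lagrange interpolation at the points $s^{(j)}=js_0/N$, $0\le j\le N$, gives weights $c_j$ such that $h(1)=\sum_jc_jh(s^{(j)})$ for every such polynomial $h$. They satisfy
$$Z:=\sum_j|c_j|\le\sum_j\frac{(N/s_0)^N}{j!\,(N-j)!}\le(2e/s_0)^N.$$

Independently on each qubit $i$, choose $s^{(j)}$ with probability $|c_j|/Z$, and put $\xi_i=\operatorname{sgn}c_j$. The posterior mean $m_i=\mathbb E[\xi_i\mid H_i]$ obeys
$$m_i\Pr[H_i]=P_1(H_i)/Z\ge0.$$
Hence $m_i\ge0$ and $\mathbb Em_i=1/Z$.

Run the test on all qubits in one call. For the true channel, the variables $\xi_iy_i$ are independent with mean $g(1)/Z=\sqrt3/Z$. For the replacement, $y$ is independent of $\xi$ given the records, and
$$\sum_i\xi_iy_i\le\sum_im_i+\sum_i(\xi_i-m_i)y_i.$$
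The two sums on the right have means $n/Z$ and 0, and each has variance at most $n$.

By Chebyshev's inequality, the true score $\sum_i\xi_iy_i$ is at least $\sqrt3\,n/Z-10\sqrt n$ with probability at least $0.99$. The replacement's score is at most $n/Z+20\sqrt n$ with probability at least $0.98$. The replacement guarantee holds for each fixed channel and test, and hence on average. It therefore forces $Z\ge\sqrt n/41$.

Comparing the means of $\xi_1y_1$ alone gives $(\sqrt3-1)/Z\le2\delta$. Thus $Z^3=\Omega(n/\delta)$ and $N=\Omega(\log(n/\delta))$. Together with Sec. III A, this completes Theorems 1 and 2. ∎

### C. Comparison with learning

Choose $s_i\in\{0,C/\sqrt n\}$ according to a binary code with $2^{\Omega(n)}$ words and distance $n/4$. For a large constant $C$, a signed sum of test outcomes distinguishes any two of these channels with error at most $0.01$. Learning to a small constant diamond distance therefore identifies the word. One snapshot has relative entropy $O(1)$ from the case $s=0$, so Fano's inequality gives $N=\Omega(n)$.

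## IV. Two limiting cases

### A. Unitary circuits

*Proof of Theorem 3.* For the upper bound, let $\mathcal E$ be conjugation by $U$, and let $S_i$ be the swap unitary. As in Ref. [6],
$$W_i=US_iU^\dagger=\tfrac12\sum_{P\in\{I,X,Y,Z\}}\mathcal E(P_i)\otimes P_{i'}$$
is local and linear in $\mathcal E_{A_i}$. Averaging $T$ snapshots gives an unbiased estimate $\bar W_i$ with $\mathbb E\|\bar W_i-W_i\|^2=O(1/T)$.

Let $\Phi(X)$ be conjugation by a unitary polar factor of $X$. This function is bounded, and it is smooth near the compact unitary group. Hence, for all matrices $X$ and unitaries $W$,
$$\|\Phi(X)-\Phi(W)-d\Phi_W(X-W)\|\le C\|X-W\|^2.$$
The linear term averages to zero, as in the mixing arguments of Ref. [17]. Thus $\|\mathbb E\Phi(\bar W_i)-\Phi(W_i)\|=O(1/T)$.

Use a fresh batch for each color and call, and assemble the gates by Eq. (2) with $\mathcal F=\mathcal E$. They are independent by Lemma 1(b). The triangle inequality bounds the total error by $O(nK/T)$. Taking $T=O(nK/\delta)$ gives $N=mKT=O(nK^2/\delta)$.

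For the lower bound, take $U=\bigotimes_ie^{-i\vartheta_iZ/2}$ with independent uniform angles. Apply $K$ calls to a GHZ state and project onto the ideal output. The true process always passes. A replacement passes with average probability at most $(1+r^n)/2$, where
$$r=\mathbb E\,\big|\mathbb E[e^{iK\vartheta}\mid H]\big|$$
and $H$ is one qubit's record.

Let $\chi=K\vartheta-\arg\mathbb E[e^{iK\vartheta}\mid H]$, so that $r=\mathbb E\cos\chi$. Integration by parts on the circle gives
$$Kr=-\mathbb E[\sin\chi\;\partial_\vartheta\log P_\vartheta(H)].$$
The Fisher information of $H$ is at most $N$. Cauchy–Schwarz then gives $K^2r^2\le N(1-r^2)$. Since $r^n\ge1-2\delta$ and $\delta\le1/4$,
$$1+nK^2/N\le(1+K^2/N)^n\le r^{-2n}\le(1-2\delta)^{-2}\le1+12\delta.$$
Therefore $N\ge nK^2/(12\delta)$. ∎

### B. Circuits with resets

*Proof of Theorem 4.* Place a qubit on each vertex and edge of the $L\times L$ honeycomb torus, so that $n=5L^2$. Let $G$ join each edge qubit to its two endpoints.

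Reset vertex $v$ to a uniformly random bit $s_v$, and reset edge $e$ to a fixed bit $c_e$. Three layers of CNOT gates produce $c_{uv}\oplus s_u\oplus s_v$ on edge $uv$. Reset the vertices to zero and apply $\mathcal N_\gamma$. Compare $c=0$ with $c=c^*$, the indicator of a noncontractible simple cycle in the dual lattice.

The output is diagonal, so only edges measured in the $Z$ basis carry information. If these edges contain no noncontractible cycle, then $c^*$ can be absorbed into the bits $s_v$ on that subgraph, and the two cases have the same law. The exceptional probability for one snapshot is at most
$$\sum_{j\ge L}2L^2\cdot3\cdot2^{j-1}\,3^{-j}=O\big(L^2(2/3)^L\big).$$

One true call, measured entirely in the $Z$ basis, does distinguish the cases, by the toric-code argument of Ref. [18]. Each bit is flipped independently with probability $p\le\gamma/2$. Decode to the nearest even subgraph of the dual lattice. If its homology class is wrong, its difference from the true word contains a noncontractible simple cycle. By minimality, at least half of that cycle's edges were flipped. This has probability at most
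$$\sum_{j\ge L}L^2\,6^j\,2^jp^{j/2}=o(1),$$
since $12\sqrt p<0.85$.

A replacement with $\delta\le1/4$ would therefore distinguish the two snapshot distributions with advantage at least $1/2-o(1)$. This requires $N=\Omega\big((3/2)^L/L^2\big)=2^{\Omega(\sqrt n)}$. ∎
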